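# One Spacer per Block Suffices for the Run-Length Varying DNA Channel: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In DNA data storage, the probability that a nucleotide is substituted can depend on the length of its homopolymer. For a channel of this kind, Weindel, Gimpel, Grass, and Heckel state achievable code rates with and without a run-length constraint. We give a short, self-contained proof that the output entropy rate minus the average noise entropy is achievable, for every source with a limiting run distribution. One spacer between blocks makes the channel exactly memoryless, so no ergodic theory is needed. This yields their constrained rate for every source with the run distribution they specify. Their unconstrained rate sets the output entropy rate to two bits, and we show that this needs correcting. If the substitution probabilities are at most 3/4 and not all equal, the stated rate cannot be reached with uniformly randomized codewords. For some channels in their model with probabilities above 3/4, it cannot be reached by any code.

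## 1 Introduction

Data stored in DNA is written over the alphabet $\{A,C,G,T\}$. Writing and reading introduce errors, and these can be more frequent in homopolymers, or runs, which are maximal stretches of one repeated nucleotide. A code designer has two options:

- **Constrained coding** forbids runs longer than some $m$.
- **Unconstrained coding** permits every sequence. In practice, the sequences are randomized so that long runs are rare.

Weindel, Gimpel, Grass, and Heckel [WGGH23] compare the two options on a channel that substitutes a nucleotide in a run of length $r$ with probability $p_r$. Their main theorem (Theorem 1 there) states that the rates

$$R_c=H(P^{\mathbf Y})-\sum_{r=1}^m q_m(r)H(p_r),\qquad R_u=2-\sum_{r\ge1}q(r)H(p_r) \tag{1}$$

are achievable with constrained and unconstrained coding, respectively. Here $H(P^{\mathbf Y})$ is the output entropy rate, logarithms are binary, and

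$$H(p)=-(1-p)\log(1-p)-p\log\frac p3,\qquad q(r)=r\Big(\frac14\Big)^{r-1}\Big(\frac34\Big)^2,\qquad q_m(r)=\frac{q(r)}{\sum_{s\le m}q(s)}.$$

Our main contribution is a short proof of the coding theorem behind (1). It uses a spacer, a greedy choice of codewords, and the law of large numbers. It gives $R_c$ for every constrained source with run distribution $q_m$. It gives $R_u$ with the constant $2$ replaced by the output entropy rate under uniform input.

We do not prove the formula for $R_u$ as printed, because it is false in the stated generality. Our counterexample for arbitrary codes uses substitution probabilities above $3/4$. For nonconstant probabilities that are at most $3/4$, we show that the formula fails for uniformly randomized codes. In that range, we do not decide whether other codes reach $R_u$.

Section 2 credits earlier work, and Section 3 states the results. Appendix A contains the whole proof of the coding theorem. Appendices B and C serve only to justify the correction.

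## 2 Related Work

The proof in [WGGH23] draws a codebook from a Markov chain and decodes by joint typicality. It obtains the equipartition property for the input, the output, and their joint process from the Shannon–McMillan–Breiman theorem. It then averages over codebooks and discards half of the codewords. Our proof needs neither that theorem nor stationarity or ergodicity, and it bounds the maximum error probability directly.

The ingredients are classical. The greedy construction is Feinstein's [Fei54], and we include its proof. Treating blocks as letters of a larger alphabet is standard for channels with finite memory [Fei59; Wol61]; see also Kim [Kim08, Section 3]. Symbols that join words without creating long runs are familiar from constrained coding, for example the glue symbols of Nguyen, Cai, Immink, and Kiah [NCIK21]. Our observation is that one such symbol also removes the memory of this channel, although that memory can extend arbitrarily far in both directions.

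The closest general result is due to Con and Ribeiro [CR25]. They use block-independent inputs to show that information capacity equals coding capacity for a broad class of channels with input-dependent errors, including run-length dependent deletions. Applying their theorem requires checking several conditions that bound the information lost or gained by cutting the channel into blocks. With spacers the channel factors exactly, so no such estimates arise.

## 3 Homopolymers

We first fix the model, then state the achievable rates, and finally examine the constant $2$ in (1).

### 3.1 Notation and preliminaries

Let $\Sigma=\{A,C,G,T\}$. For a word $\mathbf x\in\Sigma^n$, let $r_i$ be the length of the run containing position $i$. For $1\le m\le\infty$, let $\mathcal A_m$ be the set of words with no run longer than $m$.

**Definition 1. The run-length varying channel [WGGH23]:** Fix $0\le p_1\le p_2\le\dots\le1$. Given the input $\mathbf x$, the outputs $Y_1,\dots,Y_n$ are independent. The output $Y_i$ equals $x_i$ with probability $1-p_{r_i}$ and each other letter with probability $p_{r_i}/3$. We write $W(\mathbf y\mid\mathbf x)$ for this law.

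**Definition 2. Achievable rate:** A code is $m$-constrained if its codewords lie in $\mathcal A_m$. Unconstrained coding is the case $m=\infty$. A rate $R$ is achievable if, for every $\epsilon>0$ and all large $n$, there is such a code of length $n$ with at least $2^{n(R-\epsilon)}$ codewords and maximum error probability at most $\epsilon$.

In particular, a limit of achievable rates is achievable.

**Definition 3. Source and run distribution:** An $m$-constrained source consists of a random word $\mathbf X^{(k)}\in\mathcal A_m$ of each length $k$. A probability distribution $\pi$ is its run distribution if, for every $r$,

$$\pi_k(r):=\frac1k\sum_{i=1}^k\Pr(r_i=r)\longrightarrow\pi(r).$$

With $\mathbf Y^{(k)}$ the channel output for $\mathbf X^{(k)}$, we set $H(P^{\mathbf Y})=\limsup_k H(\mathbf Y^{(k)})/k$. This is the entropy rate in (1) whenever the limit exists.

### 3.2 Achievable code rates

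The following theorem is proved in Appendix A.

**Theorem 1. Achievable rates for a given run distribution:** *Let $1\le m\le\infty$. For every $m$-constrained source with run distribution $\pi$, the rate*

$$H(P^{\mathbf Y})-\sum_{r}\pi(r)H(p_r) \tag{2}$$

*is achievable with $m$-constrained coding. In particular:*

1. *For finite $m$, there are $m$-constrained sources with run distribution $q_m$. For each of them, the rate $R_c$ in (1) is achievable.*
2. *The uniform source has run distribution $q$. With its output entropy rate, unconstrained coding achieves*
$$R_u^*=H(P^{\mathbf Y})-\sum_{r\ge1}q(r)H(p_r).$$

Both terms in (2) refer to the same source. The statement in [WGGH23] specifies the source only through $q_m$, but the Markov chain in its proof has a different run distribution. For $m=2$, that chain has $\pi(2)=2/5$, whereas $q_2(2)=1/3$. Formula (2) covers the chain with its own weights, which are given in Appendix A. We do not claim that its output entropy can be combined with the weights $q_m$.

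There is also a closed-form bound, $R_u^*\ge2-H(\bar p)$, where $\bar p=\sum_rq(r)p_r$. Indeed, $R_u^*$ is the upper limit of $2-H(\mathbf X^{(k)}\mid\mathbf Y^{(k)})/k$. Fano's inequality at each position and concavity bound the subtracted term by $H\big(\sum_r\pi_k(r)p_r\big)$.

### 3.3 The output entropy of unconstrained coding

Under uniform input, each output nucleotide is uniform. From this, [WGGH23] concludes that $H(P^{\mathbf Y})=2$, which would give $R_u^*=R_u$. However, neighboring outputs are in general dependent, because the channel destroys repeats more often than it creates them.

Call a coding scheme *uniformly randomized* if encoder and decoder share a random key, independent of the message, and the transmitted word is uniform on $\Sigma^n$. Error probabilities are averaged over the key. Adding a uniformly random sequence modulo 4 is an example, and is the ideal form of the randomization described in [WGGH23].

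**Proposition 1. Uniformly randomized codes do not reach $R_u$:** *Suppose that the $p_r$ are at most $3/4$ and not all equal. Then $R_u^*<R_u$, and no uniformly randomized scheme has vanishing error probability at a rate above $R_u^*$.*

The formal definition of achievability permits arbitrary codes. The printed statement fails under that definition too.

**Proposition 2. A channel on which no code reaches $R_u$:** *There are probabilities $p_1<3/4<p_2=p_3=\cdots$ for which $R_u$ is not achievable.*

These channels satisfy the hypotheses of the theorem in [WGGH23]. They lie outside the numerical examples there, which cap $p_r$ at $3/4$. The propositions are proved in Appendices B and C.

## 4 Conclusion

One spacer per block reduces the run-length varying channel to a memoryless channel and preserves any maximum run-length constraint. This gives an elementary proof of the rate (2) for every source with a run distribution. The output entropy rate cannot in general be replaced by two bits. We leave open whether codes with a suitably biased run distribution always reach $R_u$ when all $p_r\le3/4$.

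## A Proof of Theorem 1

Fix $k$ and let $I_k=I(\mathbf X^{(k)};\mathbf Y^{(k)})$. We first show that $I_k/(k+1)$ is achievable.

**Spacers.** Let $N=\lfloor n/(k+1)\rfloor$, and let $x=(\mathbf x_1,\dots,\mathbf x_N)$ be a tuple of words in $\mathcal A_m$ of length $k$, called blocks. Write the blocks in order. Between consecutive blocks, insert one letter that differs from both of its neighbors. Pad to length $n$ with letters that each differ from their predecessor.

Every added letter is a run of length one, and the remaining runs are exactly those of the blocks. The word therefore lies in $\mathcal A_m$. A receiver that ignores the added positions sees the memoryless channel

$$V(y\mid x)=\prod_{j=1}^NW(\mathbf y_j\mid\mathbf x_j).$$

**Greedy code.** Draw the blocks as independent copies of $\mathbf X^{(k)}$, and let $Q$ be the resulting law of $y$. For $0<\epsilon<1/2$, put

$$\gamma=2^{N(I_k-\epsilon)},\qquad T_x=\{y:V(y\mid x)>\gamma\,Q(y)\}.$$

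Summing over $y\in T_x$ gives $Q(T_x)\le1/\gamma$. The random variable $\log\big(V(y\mid x)/Q(y)\big)$ is a sum of $N$ i.i.d. terms with finitely many values and mean $I_k$. By the law of large numbers, $\Pr(y\in T_x)\ge1-\epsilon$ for large $n$.

Start with $D=\emptyset$. While some tuple $x$ has $V(T_x\setminus D\mid x)\ge1-2\epsilon$, make it a codeword with decoding set $T_x\setminus D$, and replace $D$ by $D\cup T_x$. No tuple is chosen twice, so the process stops, say with $M$ codewords. The decoding sets are disjoint, and each codeword has error probability at most $2\epsilon$.

At the end, every $x$ satisfies $V(T_x\mid x)\le1-2\epsilon+V(D\mid x)$. Averaging over $x$ gives

$$1-\epsilon\le1-2\epsilon+Q(D)\le1-2\epsilon+M/\gamma.$$

Thus $M\ge\epsilon\,2^{N(I_k-\epsilon)}$. Since $\epsilon$ is arbitrary, $I_k/(k+1)$ is achievable.

**The rate.** The outputs are independent given the input, so

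$$I_k=H(\mathbf Y^{(k)})-k\sum_r\pi_k(r)H(p_r).$$

By dominated convergence, $\sum_r|\pi_k(r)-\pi(r)|=2\sum_r(\pi(r)-\pi_k(r))^+\to0$. As $0\le H(p_r)\le2$, the achievable rate $\limsup_kI_k/(k+1)$ equals (2).

**The two special cases.** Draw run lengths independently from a law $\mu$ supported on $r\le m$, with finite mean $\bar\mu$. Give the first run a uniform letter, and each later run a uniform letter different from the previous one. Let $\mathbf X^{(k)}$ consist of the first $k$ letters.

By the strong law of large numbers, almost surely this word has $k/\bar\mu+o(k)$ runs, and the proportion of length $r$ tends to $\mu(r)$. Cutting the last run changes these counts by at most one. Bounded convergence then gives

$$\pi(r)=r\mu(r)/\bar\mu. \tag{3}$$

Choose $\mu(r)\propto4^{-r}$ for $r\le m$. Then $\pi(r)\propto r4^{-r}$. For finite $m$, this is $q_m$. For $m=\infty$, the source is uniform and $\pi=q$. ∎

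The Markov chain of [WGGH23] is the case $\mu(r)=3\cdot4^{-r}$ for $r<m$ and $\mu(m)=4^{1-m}$, so (3) gives its weights as well.

## B Proof of Proposition 1

Put $\lambda_r=1-\frac43p_r$. For every letter $a$,

$$\Pr(Y_i=a\mid\mathbf X)=\tfrac14+\lambda_{r_i}\big(\mathbb 1[X_i=a]-\tfrac14\big). \tag{4}$$

Multiplying (4) for $i$ and $i+1$ and summing over $a$ gives

$$\Pr(Y_i=Y_{i+1}\mid\mathbf X)=\tfrac14+\lambda_{r_i}\lambda_{r_{i+1}}\big(\mathbb 1[X_i=X_{i+1}]-\tfrac14\big).$$

Let $\mathbf X$ be uniform on $\Sigma^n$. Let $L$ be the length of the last run of $X_1\cdots X_i$, and $L'$ that of the first run of $X_{i+1}\cdots X_n$. These two lengths and the event $X_i=X_{i+1}$ are independent, and the event has probability $1/4$. Hence

$$\Pr(Y_i=Y_{i+1})=\tfrac14-\tfrac3{16}\,\mathbb E\big[\lambda_L\lambda_{L'}-\lambda_{L+L'}^2\big].$$

The $\lambda_r$ are nonnegative and nonincreasing, so the bracket is nonnegative. Let $s$ be the first index with $\lambda_s<\lambda_1$. For $2\le i\le n-s$, the event $(L,L')=(1,s-1)$ has probability $9\cdot4^{-s}$, and on it the bracket equals $\lambda_1^2-\lambda_s^2>0$.

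For these $i$, therefore, $\Pr(Y_i\ne Y_{i+1})\ge\frac34+\delta$ with a fixed $\delta>0$. The function $H$ decreases on $[\frac34,1]$, so Fano's inequality gives $H(Y_{i+1}\mid Y_i)\le H(\frac34+\delta)<2$. By the chain rule, $H(P^{\mathbf Y})<2$, and so $R_u^*<R_u$.

Now take a scheme with key $K$, a uniform message $J$ among $M$ values, and error probability $\epsilon$. Fano's inequality and the Markov chain $(J,K)\to\mathbf X\to\mathbf Y$ give

$$(1-\epsilon)\log M\le1+I(J;\mathbf Y\mid K)\le1+I(\mathbf X;\mathbf Y). \tag{5}$$

If $\mathbf X$ is uniform, the right side is at most $nR_u^*+o(n)$. ∎

## C Proof of Proposition 2

We choose the channel so that reaching $R_u$ forces a locally uniform output, and then show that no input produces one.

Let $p_1=\frac34(1-\alpha)$ and $p_r=\frac34(1+\beta)$ for $r\ge2$. In (4), this means $\lambda_1=\alpha$ and $\lambda_r=-\beta$ for $r\ge2$. Since $H'(\frac34)=0>H''(\frac34)$, for each small $\beta>0$ we can choose $\alpha>0$ with $H(p_1)=H(p_2)$, and then $\alpha/\beta\to1$ as $\beta\to0$. With this choice, $R_u=2-H(p_1)$, and $H(\mathbf Y\mid\mathbf X)=nH(p_1)$ for every input. Suppose that $R_u$ is achievable along a sequence $\beta\to0$.

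**The output is locally uniform.** For each such $\beta$, inequality (5) without a key shows that a random codeword has $H(\mathbf Y)\ge2n-o(n)$. The $n-5$ windows of six consecutive outputs split into six families of disjoint windows, each covering all but at most ten positions. By subadditivity, the window entropies sum to at least $6(H(\mathbf Y)-20)$, so their average tends to $12$. By concavity of entropy, the law of a window at a uniformly random position tends to the uniform law on $\Sigma^6$.

Choose $n\ge1/\beta$ so large that the total variation distance between these laws is at most $\beta^7$. Relabel positions so that the random window is $1,\dots,6$. For nonempty $S\subseteq\{1,\dots,6\}$ and any letters $a_i$, equation (4) and conditional independence give

$$\mathbb E\prod_{i\in S}\lambda_{r_i}\big(\mathbb 1[X_i=a_i]-\tfrac14\big)=\mathbb E\prod_{i\in S}\big(\mathbb 1[Y_i=a_i]-\tfrac14\big)=O(\beta^7). \tag{6}$$

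**Passing to the limit.** Positions $0$ and $7$ exist with probability tending to one. Pass to a subsequence along which the law of $(X_0,\dots,X_7)$ converges. Because the window position is uniform and $n\to\infty$, the limit is shift invariant: $(X_0,\dots,X_6)$ and $(X_1,\dots,X_7)$ have the same law.

Let $\ell_i$ be the indicator that $X_i$ equals one of its neighbors. Then $\lambda_{r_i}/\alpha=1-2\ell_i+o(1)$. Define

$$u_i(a)=\tfrac14+(1-2\ell_i)\big(\mathbb 1[X_i=a]-\tfrac14\big)=\begin{cases}\mathbb 1[X_i=a],&\ell_i=0,\\[2pt] \frac12-\mathbb 1[X_i=a],&\ell_i=1.\end{cases}$$

Dividing (6) by $\alpha^{|S|}$ shows that, under the limit law, every nonempty product $\prod_{i\in S}(u_i(a_i)-\frac14)$ has mean zero. Expanding gives

$$\mathbb E\prod_{i\in S}u_i(a_i)=4^{-|S|}. \tag{7}$$

**The contradiction.** The following two identities hold pointwise:

$$F_i:=\sum_au_i(a)u_{i+1}(a)=\frac{\ell_i+\ell_{i+1}}2-\ell_i\ell_{i+1}\mathbb 1[X_i\ne X_{i+1}],$$

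$$G_i:=4\sum_au_{i-1}(a)u_i(a)u_{i+1}(a)=\ell_i+\ell_{i-1}(1-\ell_i)\ell_{i+1}.$$

For the first, if $\ell_i=0$ the sum is $u_{i+1}(X_i)=\ell_{i+1}/2$, and the case $\ell_{i+1}=0$ is symmetric. If $\ell_i=\ell_{i+1}=1$, the sum is $1$ when $X_i=X_{i+1}$ and $0$ otherwise.

For the second, if $\ell_i=0$ then $G_i=4u_{i-1}(X_i)u_{i+1}(X_i)=\ell_{i-1}\ell_{i+1}$. If $\ell_i=1$, then $u_i$ coincides with a neighboring factor, and their product is identically $1/4$. The remaining factor sums to $1$ over $a$, so $G_i=1$.

By (7) and shift invariance,

$$\tfrac14=\mathbb EF_i\le\mathbb E\ell_i\le\mathbb EG_i=\tfrac14\qquad(2\le i\le5).$$

Thus $\mathbb E\ell_i=\frac14$, and almost surely $F_i=(\ell_i+\ell_{i+1})/2$ and $G_i=\ell_i$.

In each of the products $G_2G_5$, $G_2F_4$, and $F_2F_4$, the two factors involve disjoint sets of the $u_i$. By (7), each product has mean $1/16$. Writing $c_d=\mathbb E\,\ell_i\ell_{i+d}$, we obtain

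$$c_3=\frac{c_2+c_3}2=\frac{c_1+2c_2+c_3}4=\frac1{16},$$

so $c_1=1/16$. But a position in a run of length at least two has a neighbor in the same run, so $\ell_3\le\ell_2\ell_3+\ell_3\ell_4$. Taking expectations gives $\frac14\le\frac18$, a contradiction. Hence $R_u$ is not achievable for any sufficiently small $\beta>0$. ∎
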